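\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{tikz}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{cmt}{Comment}

\newcommand{\Prob}{\mathsf{P}}

\title{\bf A Short Proof of the Optimality of the Generalized Pairwise
Group Testing Procedure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ independent units, defective with known probabilities
$p_1\le\dots\le p_n$, are to be classified by group tests. Malinovsky and
Skorniakov proved that if every $p_i$ lies strictly between $1-1/\sqrt2$ and
$(3-\sqrt5)/2$, then pairwise testing is the only order-preserving nested
procedure that minimizes the expected number of tests. We give a short,
self-contained proof. One exchange of tests shows that the first group can be
neither larger nor smaller than a pair, and its two applications account for
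the two endpoints of the interval. The proof needs neither the Hu--Tucker
algorithm nor a general formula for the cost of pairwise testing.
\end{abstract}

\section{Introduction}

\subsection{Overview}
Group testing goes back to \cite{D1943}, who proposed pooling blood samples
to lower the cost of mass screening. A test of a group is negative when all
its members are good, and positive otherwise. We work with independent units
and error-free tests, each chosen in the light of the earlier outcomes. A
procedure $T$ must classify every unit, and it is \emph{optimal} in a class
if its expected number of tests $E(T)$ is the smallest in that class.

\subsection{Homogeneous setting}
Let all units have the same probability $p$ of being defective. \cite{U1960}
proved that nothing improves on individual testing when $p\ge(3-\sqrt5)/2$.
For smaller $p$, much of the theory concerns the \emph{nested} procedures of
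\cite{SG1959}. Such a procedure, while it holds a set known to contain a
defective unit (a \emph{contaminated set}), takes its next group from inside
that set. The other unclassified units form the \emph{binomial set}.
\cite{YH1990} showed that testing in pairs is an optimal nested procedure for
all population sizes exactly when $1-1/\sqrt2\le p\le(3-\sqrt5)/2$.

\subsection{Generalized setting and problem description}
In the generalized problem of \cite{S1960}, the units $u_1,\dots,u_n$ are
defective with known probabilities $p_1,\dots,p_n\in(0,1)$, which may differ.
We write $q_i=1-p_i$. \cite{KS1988} computed, by dynamic programming, the best
nested procedure that preserves a given order of the units. This is also the
class studied by \cite{M2020} and \cite{MS2025}. We spell out its rules.

\begin{definition}[Ordered nested procedure (ONP)]\label{d:onp}
The units are kept in the order $u_1,\dots,u_n$, and all start in the binomial
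set. If there is no contaminated set, the procedure tests a nonempty initial
segment of the binomial set. If there is one, it tests a nonempty proper
initial segment of the contaminated set.

After a negative test, the tested units are classified as good and removed.
After a positive test, they become the contaminated set, and all other
unclassified units form the binomial set. When the contaminated set consists
of one unit, that unit is classified as defective and removed. The procedure
stops when no unit remains.
\end{definition}

\begin{definition}[Generalized pairwise testing algorithm (GPTA)]
For $p_1\le\dots\le p_n$, the GPTA is the ONP which, whenever there is no
contaminated set, tests the first two remaining units, or the last unit if
only one remains.
\end{definition}

After a positive pair, Definition~\ref{d:onp} forces a test of the first
member of the pair, so the GPTA is fully specified.

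\cite{M2020} conjectured that the GPTA is an optimal ONP whenever all the
$p_i$ lie in the interval of Yao and Hwang. \cite{MS2025} confirmed this, with
uniqueness in the interior, and theirs is the only earlier proof known to us.
They argue by induction on $n$, excluding in turn a first group of three or
more units and a first group of one unit, a plan they attribute to
\cite{YH1990}. To exclude large groups, they reduce the search of a
contaminated set to an optimal alphabetic tree, analyze that tree with the
algorithm of \cite{HT1971}, and then build a competing procedure. To exclude a
single unit, they solve a recursion for the cost of the GPTA and bound the
resulting alternating sum by a second induction, split according to parity.

We keep their plan, and replace both arguments by one elementary lemma.

\section{Main Results}\label{s:main}
Let $X$ be the index of the first defective unit, with $X=n+1$ if all units
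are good. For integers $a\le b$, write $[a,b]=\{a,\dots,b\}$.

Every ONP begins by searching for $X$. Until $X$ is determined, the outcomes
seen so far amount exactly to an event $\{X\in[a,b]\}$ with $a<b$. The
classified units are then $u_1,\dots,u_{a-1}$; the contaminated set is
$\{u_a,\dots,u_b\}$ if $b\le n$, and there is none if $b=n+1$. Indeed, this
holds at the start with $[1,n+1]$. Whether $b\le n$ or $b=n+1$, the groups
allowed next are $\{u_a,\dots,u_c\}$ with $a\le c<b$, and such a group is
positive if and only if $X\le c$. The test therefore replaces $[a,b]$ by
$[a,c]$ or by $[c+1,b]$, and the description persists until a single point
$\{a\}$ is left. At that moment the units of index at most $a$ are classified,
and any others form the binomial set.

We say that the procedure \emph{reaches} these intervals. We have seen that:
\begin{itemize}
\item[(A)] the allowed tests are precisely the cuts of the current interval
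into two nonempty intervals;
\item[(B)] the interval determines the classified, contaminated and binomial
sets, however it was reached.
\end{itemize}

\begin{lem}\label{l:exchange}
Let $I$ and $K$ be disjoint intervals with $|K|\ge2$. Suppose that an ONP $T$
reaches $I$ after one test when $X\in I$, and reaches $K$ after two tests when
$X\in K$. If $T$ is optimal, then
\[
\Prob(X\in K)\le\Prob(X\in I).
\]
\end{lem}

\begin{thm}[\citealp{MS2025}]\label{t:main}
If
\begin{equation}\label{e:range}
1-\frac1{\sqrt2}<p_1\le p_2\le\dots\le p_n<\frac{3-\sqrt5}{2},
\end{equation}
then the GPTA is the unique optimal ONP for the order $u_1,\dots,u_n$. It is
still an optimal ONP if equality is allowed at either end of \eqref{e:range}.
\end{thm}

The following comment records what we borrow and what the proof covers.

\begin{cmt}\leavevmode
\begin{enumerate}
\item[(a)] Viewing the search for the first defective unit as an alphabetic
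tree is classical; see \cite{GH1974} and \cite{H1976}. The exchange behind
Lemma~\ref{l:exchange} is the familiar single or double rotation of a search
tree \citep[Section~6.2.3]{K1998}, and bounds on subtree weights in optimal
search trees have been studied before \citep{HLM1986}. The two numerical
inequalities we end with, $2q_aq_{a+1}<1$ and $2q_1-q_1q_2q_3>1$, both occur
in \cite{MS2025}.
\item[(b)] Our contribution is to observe that one rotation settles both
halves of the induction. Because the tree includes the outcome $X=n+1$, tests
on the binomial set and tests on a contaminated set can be rearranged
together, and we never need to know how a contaminated set is best searched.
\item[(c)] Like the theorem itself, the proof concerns a fixed order. We do
not address the second conjecture of \cite{M2020}, in which the order may be
chosen.
\end{enumerate}
\end{cmt}

\section{Proofs}

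\begin{proof}[Proof of Lemma~\ref{l:exchange}]
The first test of $T$ cuts $[1,n+1]$ into $I$ and its complement. The next
test on the complement cuts it into $K$ and an interval $J$. Since $|K|\ge2$,
a third test cuts $K$ into intervals $K_1$ and $K_2$. Thus $I,J,K_1,K_2$, in
some order, partition $[1,n+1]$, and $T$ reaches them after $1,2,3,3$ tests,
respectively.

Let $T'$ first separate the two leftmost of these four intervals from the two
rightmost, and then separate the two that remain (Figure~\ref{f:exchange}).
Having reached one of the four, $T'$ continues to the end exactly as $T$ does
from that interval. By (A) and (B), $T'$ is an ONP. It uses one test more than
$T$ if $X\in I$, the same number if $X\in J$, and one fewer if $X\in K$. As
$T$ is optimal,
\[
0\le E(T')-E(T)=\Prob(X\in I)-\Prob(X\in K).\qedhere
\]
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.85]
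\node at (0,0.5) {$T$};
\draw (0,0) -- (1,-1) node[below] {$I$};
\draw (0,0) -- (-2,-2) node[below] {$J$};
\draw (-1,-1) -- (0,-2);
\draw (0,-2) -- (-0.7,-3) node[below] {$K_1$};
\draw (0,-2) -- (0.7,-3) node[below] {$K_2$};
\draw[->] (2.3,-1.3) -- (3.7,-1.3);
\node at (7,0.5) {$T'$};
\draw (5.7,-1) -- (7,0) -- (8.3,-1);
\draw (5.7,-1) -- (5,-2) node[below] {$J$};
\draw (5.7,-1) -- (6.4,-2) node[below] {$K_1$};
\draw (8.3,-1) -- (7.6,-2) node[below] {$K_2$};
\draw (8.3,-1) -- (9,-2) node[below] {$I$};
\end{tikzpicture}
\caption{The exchange, drawn for one possible order of the four intervals.
All later tests are unchanged.}
\label{f:exchange}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{t:main}]
By \eqref{e:range}, every $q_i$ lies strictly between $(\sqrt5-1)/2$ and
$1/\sqrt2$. Hence
\begin{equation}\label{e:q}
q_iq_j<\tfrac12\quad\text{and}\quad q_i+q_iq_j>1\qquad\text{for all }i,j.
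\end{equation}

We use induction on $n$. For $n=1$ there is only one ONP. Let $n\ge2$, and let
$T$ be any optimal ONP; one exists because there are finitely many ONPs.
Suppose that $T$ reaches a single point, or an interval $[a,n+1]$ with
$a\ge2$. This event has positive probability and depends only on the units
already classified. The remaining units, fewer than $n$, therefore form a
binomial set with their original joint distribution, and $T$ must treat them
optimally. By the induction hypothesis,
\begin{equation}\label{e:ind}
\text{from any such interval, $T$ continues as the GPTA.}
\end{equation}
Let $k$ be the size of the first group tested by $T$. We show that $k=2$.

\medskip
\emph{Step 1: $k\ge3$ is impossible.} A negative first test leads to
$I=[k+1,n+1]$. After a positive one, the second test cuts $[1,k]$ into two
intervals. Since $k\ge3$, one of them, $K$, contains two consecutive points
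$a$ and $a+1\le k$. By \eqref{e:q},
\[
\Prob(X\in K)\ge q_1\cdots q_{a-1}(1-q_aq_{a+1})
>q_1\cdots q_{a+1}\ge q_1\cdots q_k=\Prob(X\in I),
\]
contrary to Lemma~\ref{l:exchange}.

\medskip
\emph{Step 2: $k=1$ is impossible.} If $n=2$, then $T$ always uses two tests,
whereas by \eqref{e:q} the GPTA uses on average
\[
q_1q_2+2q_1p_2+3p_1=3-q_1-q_1q_2<2.
\]
Let $n\ge3$. A positive first test leads to $I=\{1\}$. After a negative one,
$T$ tests $\{u_2,u_3\}$ by \eqref{e:ind}, and a positive outcome leads to
$K=[2,3]$. From $q_2q_3\le q_1^2$ and \eqref{e:q},
\[
\Prob(X\in K)=q_1(1-q_2q_3)\ge q_1(1-q_1^2)=p_1(q_1+q_1^2)>p_1=\Prob(X\in I),
\]
again contrary to Lemma~\ref{l:exchange}.

\medskip
So $T$ first tests $\{u_1,u_2\}$, and if this pair is positive it must test
$u_1$. It has then reached $\{1\}$, $\{2\}$ or $[3,n+1]$ just as the GPTA
does, and by \eqref{e:ind} it agrees with the GPTA from there on. Thus the
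GPTA is the only optimal ONP, and the induction is complete.

Finally, the expected number of tests of each fixed ONP is a polynomial in
$p_1,\dots,p_n$, and the GPTA is the same ONP for all nondecreasing sequences.
Hence, for every ONP $S$, the inequality $E(\mathrm{GPTA})\le E(S)$ extends by
continuity to the closure of the region \eqref{e:range}. This proves the last
assertion.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Dorfman(1943)]{D1943}
Dorfman, R. (1943).
\newblock The detection of defective members of large populations.
\newblock \emph{Ann. Math. Statist.} \textbf{14}, 436--440.

\bibitem[Garey and Hwang(1974)]{GH1974}
Garey, M.~R., Hwang, F.~K. (1974).
\newblock Isolating a single defective using group testing.
\newblock \emph{J. Amer. Statist. Assoc.} \textbf{69}, 151--153.

\bibitem[Hirschberg et~al.(1986)]{HLM1986}
Hirschberg, D.~S., Larmore, L.~L., Molodowitch, M. (1986).
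\newblock Subtree weight ratios for optimal binary search trees.
\newblock Technical Report 86-02, University of California, Irvine.

\bibitem[Hu and Tucker(1971)]{HT1971}
Hu, T.~C., Tucker, A.~C. (1971).
\newblock Optimal computer search trees and variable-length alphabetical codes.
\newblock \emph{SIAM J. Appl. Math.} \textbf{21}, 514--532.

\bibitem[Hwang(1976)]{H1976}
Hwang, F.~K. (1976).
\newblock An optimum nested procedure in binomial group testing.
\newblock \emph{Biometrics} \textbf{32}, 939--943.

\bibitem[Knuth(1998)]{K1998}
Knuth, D.~E. (1998).
\newblock \emph{The Art of Computer Programming, Vol.~3: Sorting and
Searching}, 2nd ed.
\newblock Addison-Wesley, Reading, MA.

\bibitem[Kurtz and Sidi(1988)]{KS1988}
Kurtz, D., Sidi, M. (1988).
\newblock Multiple access algorithms via group testing for heterogeneous
population of users.
\newblock \emph{IEEE Trans. Commun.} \textbf{36}, 1316--1323.

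\bibitem[Malinovsky(2020)]{M2020}
Malinovsky, Y. (2020).
\newblock Conjectures on optimal nested generalized group testing algorithm.
\newblock \emph{Appl. Stoch. Models Bus. Ind.} \textbf{36}, 1029--1036.

\bibitem[Malinovsky and Skorniakov(2025)]{MS2025}
Malinovsky, Y., Skorniakov, V. (2025).
\newblock The optimality of a nested generalized pairwise group testing
procedure.
\newblock arXiv:2506.15797.

\bibitem[Sobel(1960)]{S1960}
Sobel, M. (1960).
\newblock Group testing to classify efficiently all defectives in a binomial
sample.
\newblock In \emph{Information and Decision Processes} (R.~E. Machol, ed.),
McGraw-Hill, New York, 127--161.

\bibitem[Sobel and Groll(1959)]{SG1959}
Sobel, M., Groll, P.~A. (1959).
\newblock Group testing to eliminate efficiently all defectives in a binomial
sample.
\newblock \emph{Bell System Tech. J.} \textbf{38}, 1179--1252.

\bibitem[Ungar(1960)]{U1960}
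Ungar, P. (1960).
\newblock The cutoff point for group testing.
\newblock \emph{Comm. Pure Appl. Math.} \textbf{13}, 49--54.

\bibitem[Yao and Hwang(1990)]{YH1990}
Yao, Y.~C., Hwang, F.~K. (1990).
\newblock On optimal nested group testing algorithms.
\newblock \emph{J. Statist. Plann. Inference} \textbf{24}, 167--175.

\end{thebibliography}
\end{document}
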